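# On convergence of damped BFGS SQP to noncritical multipliers for problems with as many constraints as variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Slow convergence of sequential quadratic programming (SQP) under degenerate constraints is commonly attributed to attraction of the dual iterates to critical Lagrange multipliers. For quasi-Newton SQP, this explanation assumes that the matrices are bounded and satisfy a Dennis–Moré condition. We show that both the assumption and the conclusion can fail for the BFGS update with Powell's damping. We study the method with unit steps and any fixed positive definite initial matrix, for $C^4$ problems with as many equality constraints as variables. At the stationary point of interest, the constraints are assumed to be 2-regular in some null direction, and some multiplier is assumed to be noncritical. If the corank is at least two then, for almost all values of the third derivatives at this point, there are two sets of starting points, each of density exactly $1/2$. From one, the multipliers converge to a critical multiplier. From the other, they converge to a noncritical multiplier, for which we give an asymptotic formula, and the matrices grow geometrically. On both sets primal convergence is linear with ratio $1/2$. For corank one, attraction holds with density one, again for almost all third derivatives. A minimax example shows that the effect also occurs under the Mangasarian–Fromovitz condition and second-order sufficiency.

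**Keywords** Constrained optimization · Degenerate constraints · Critical multiplier · SQP · BFGS update · Powell's damping

**Mathematics Subject Classification** 90C30 · 90C53 · 90C55 · 65K05

## 1 Introduction

We study the problem

$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0, \tag{1}
$$

where $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$ are of class $C^4$ near a stationary point $\bar x$. Let $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$, and let $\Lambda$ be the set of Lagrange multipliers at $\bar x$. The constraints are degenerate: the corank $d=l-\operatorname{rank}F'(\bar x)=\dim\Lambda$ is positive. Let $\Pi$ be the orthogonal projector onto $N=\ker F'(\bar x)$, and put

$$
G(\lambda)=\frac{\partial^2L}{\partial x^2}(\bar x,\lambda),\qquad \hat G(\lambda)=\Pi G(\lambda)|_N .
$$

**Definition 1** ([7, 8]) A multiplier $\lambda\in\Lambda$ is *critical* if $\hat G(\lambda)$ is singular, and *noncritical* if it is not.

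The second-order sufficient condition (SOSC) says that $\hat G(\lambda)$ is positive definite.

Izmailov and Solodov [6, 7] observed that Newton-type dual iterates tend to converge to critical multipliers, and identified this as the cause of slow primal convergence; see the survey [9]. For exact second derivatives, actual attraction was later proved for fully quadratic problems by Uskov [14] and by Izmailov and Uskov [10]. It was proved under 2-regularity of the Lagrange system by Izmailov, Kurennoy and Solodov [5]. Linesearch SQP with the true Hessian is treated in [4].

Quasi-Newton SQP is addressed in [8]. Theorem 2 there shows that a noncritical dual limit gives superlinear primal convergence, provided the matrices are bounded and satisfy a Dennis–Moré condition. Slow convergence is then taken to indicate a critical limit. This leaves open whether an actual update has these properties, and where its multipliers go from a customary initial matrix such as the identity. We know of no published answer. The results on Broyden's method for singular equations [2, 11] concern a different iteration and need an accurate initial matrix.

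We answer this question for the BFGS update with Powell's damping [12] and unit steps, when $l=n$. Assume that $F$ is 2-regular at $\bar x$ in some direction from $N$, and that a noncritical multiplier exists. Fix any positive definite initial matrix. Then, for almost all third derivatives of $f$ and $F$ at $\bar x$, the following holds (Theorems 1 and 2).

- If $d=1$, the multipliers converge to a critical multiplier for a set of starting points of density one at $\bar x$.
- If $d\ge2$, this happens for a set of density exactly $1/2$. For another set of density $1/2$, they converge to a **noncritical** multiplier, although primal convergence is equally slow.

The sign of a third derivative of the Lagrangian decides between the two outcomes. When it is negative, the multipliers first come very close to a critical multiplier. Damping then sets in permanently, and they move away by a distance that does not shrink as the starting point approaches $\bar x$. Ill-conditioning caused by damping has been observed numerically before [13]. Here its effect on the dual limit is determined.

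For $l=n$ the primal iterates are Newton's iterates for $F(x)=0$, and this is what lets us handle an arbitrary initial matrix. For general $l$ we prove only an a posteriori alternative.

Section 2 states the method, and Sect. 3 gives that alternative. Section 4 contains the main results. Section 5 discusses inequality constraints and linesearch, and Sect. 6 gives examples.

## 2 Damped BFGS SQP framework

### 2.1 The method

Let $x^0$ and a symmetric positive definite matrix $H_0$ be given. Iteration $k$ finds $(p^k,\lambda^{k+1})$ from the optimality system of the quadratic subproblem,

$$
H_kp^k+\frac{\partial L}{\partial x}(x^k,\lambda^{k+1})=0,\qquad F(x^k)+F'(x^k)p^k=0, \tag{2}
$$

and sets $x^{k+1}=x^k+p^k$. It then computes

$$
y^k=\frac{\partial L}{\partial x}(x^{k+1},\lambda^{k+1})-\frac{\partial L}{\partial x}(x^k,\lambda^{k+1}),\qquad r_k=\frac{\langle y^k,p^k\rangle}{\langle H_kp^k,p^k\rangle},
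$$

$$
\theta_k=\begin{cases}1,& r_k\ge1/5,\\ \dfrac{4}{5(1-r_k)},& r_k<1/5,\end{cases}\qquad \tilde y^k=\theta_ky^k+(1-\theta_k)H_kp^k, \tag{3}
$$

$$
H_{k+1}=H_k-\frac{H_kp^k(H_kp^k)^{\mathrm T}}{\langle H_kp^k,p^k\rangle}+\frac{\tilde y^k(\tilde y^k)^{\mathrm T}}{\langle\tilde y^k,p^k\rangle}. \tag{4}
$$

Step $k$ is *damped* if $r_k<1/5$. With $\tilde r_k=\max\{r_k,1/5\}$ we have $\langle\tilde y^k,p^k\rangle=\tilde r_k\langle H_kp^k,p^k\rangle$, so all $H_k$ are positive definite. The Dennis–Moré condition used in [8] for a dual limit $\bar\lambda$ is

$$
\Pi(H_k-G(\bar\lambda))p^k=o(\|p^k\|). \tag{5}
$$

### 2.2 Normalization and scaling

Take $\bar x=0$. Replacing $f$ by $L(\cdot,\hat\lambda)$ with $\hat\lambda\in\Lambda$ only translates the multipliers, so we assume $f'(0)=0$. Write

$$
A=f''(0),\qquad B_i=F^{(i)}(0),\qquad T(\lambda)=\frac{\partial^3L}{\partial x^3}(0,\lambda).
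$$

Then $\Lambda=\ker B_1^{\mathrm T}$. Let $P$ be the orthogonal projector onto $\Lambda$.

For scales $t_k>0$, to be specified, put

$$
s^k=-\frac{2p^k}{t_k},\quad q^k=-\frac{2y^k}{t_k},\quad \tilde q^k=-\frac{2\tilde y^k}{t_k},\quad g^k=\Pi H_ks^k,\quad M_k=\Pi H_k\Pi .
$$

The update is unchanged when $(p^k,y^k,\tilde y^k)$ is replaced by $(s^k,q^k,\tilde q^k)$. By (2),

$$
H_ks^k=\frac2{t_k}\frac{\partial L}{\partial x}(x^k,\lambda^{k+1}). \tag{6}
$$

Positive definiteness gives

$$
\|H_k\Pi\|^2\le\|H_k\|\|M_k\|,\qquad \|g^k\|^2\le\|M_k\|\langle H_ks^k,s^k\rangle. \tag{7}
$$

When discussing one step, we often drop its index and mark the next iterate by $+$.

## 3 Tangential convergence with any number of constraints

We first see what can be said about a convergent trajectory without assumptions on the matrices.

**Proposition 1** *Let a sequence generated by (2)–(4) satisfy $x^k\to0$, $x^k/\|x^k\|\to\xi$ and $\lambda^k\to\bar\lambda\in\Lambda$, where $PB_2[\xi,\xi]\ne0$. Then $\xi\in N$, $\|x^{k+1}\|/\|x^k\|\to1/2$, and $\langle G(\bar\lambda)\xi,\xi\rangle=0$. Moreover, one of the following holds:*

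*(i) $\hat G(\bar\lambda)\xi=0$, so that $\bar\lambda$ is critical, and (5) is satisfied;*

*(ii) $\hat G(\bar\lambda)\xi\neq0$, $\hat G(\bar\lambda)$ is indefinite, (5) fails, and $\|M_k\|\to\infty$.*

*Proof* Take $t_k=\|x^k\|$. By (2),

$$
F'(x^k)x^{k+1}=\tfrac12B_2[x^k,x^k]+O(t_k^3).
$$

Applying $P$ and dividing by $t_k^2$ shows that $t_{k+1}/t_k\to1/2$. The same equation then gives $B_1x^{k+1}=O(t_k^2)$. Hence $\xi\in N$, $s^k\to\xi$, $(I-\Pi)s^k=O(t_k)$ and $q^k\to G(\bar\lambda)\xi$. By (6),

$$
H_ks^k=2t_k^{-1}B_1^{\mathrm T}\lambda^{k+1}+2G(\bar\lambda)\xi+o(1),
$$

where $B_1^{\mathrm T}\lambda^{k+1}\in N^\perp$ tends to zero. Thus $g^k\to\bar g=2\hat G(\bar\lambda)\xi$ and $\langle H_ks^k,s^k\rangle\to c=\langle\bar g,\xi\rangle\ge0$.

Suppose $c>0$. Then $r_k\to1/2$, and (4) gives

$$
\operatorname{tr}M_{k+1}-\operatorname{tr}M_k\to-\|\bar g\|^2/(2c)<0 .
$$

This contradicts $\operatorname{tr}M_k\ge0$, so $c=0$.

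Since $\Pi(H_k-G(\bar\lambda))s^k\to\bar g/2$, condition (5) is equivalent to $\bar g=0$. If $\bar g\ne0$, then $c=0$ excludes semidefiniteness of $\hat G(\bar\lambda)$, and (7) gives $\|M_k\|\to\infty$. □

The hypotheses of [8] rule out alternative (ii). We now show that it occurs, and how often.

## 4 Theoretical analysis of the case $l=n$

From now on $l=n$, so $\dim N=d$.

### 4.1 Main results

Put $\Psi(z)=B_1+PB_2[z]$. We make the following 2-regularity assumption.

**(A)** $\Psi(\xi)$ is nonsingular for some $\xi\in N$.

Where $\Psi(e)$ is nonsingular, define

$$
\xi_0(e)=e-\Psi(e)^{-1}B_1e .
$$

This rational map takes values in $N$ and fixes the points of $N$ in its domain. It is odd and homogeneous of degree one, because $\Psi(te)=(I-P+tP)\Psi(e)$. Call a unit vector $e$ *regular* if $\Psi(e)$ and $\Psi(\xi_0(e))$ are nonsingular. By (A), the regular directions form an open subset of the sphere of full measure.

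Let $\xi\in N$ with $\Psi(\xi)$ nonsingular. Then $PB_2[\xi]$ maps $N$ isomorphically onto $\Lambda$. So we can define an affine bijection $\ell:N\to\Lambda$, a vector $\zeta\in N$ and a number $\gamma$, all depending on $\xi$, by

$$
\hat G(\ell(g))\xi=\tfrac12g,\qquad PB_2[\xi,\zeta]=\tfrac14PB_3[\xi,\xi,\xi],\qquad \gamma=\tfrac12T(\ell(0))[\xi,\xi,\xi]. \tag{8}
$$

The multiplier $\ell(0)$ is critical, and $\gamma$ is odd in $\xi$. Also put

$$
b(\lambda)=\tfrac12T(\lambda)[\xi,\xi]-\tfrac43G(\lambda)\zeta,\qquad b_0=\Pi b(\ell(0)). \tag{9}
$$

The initial matrix enters through the limit $\bar H(e)$ of $H_2$ as $x^0\to0$ along a regular direction $e$. Explicitly, $\bar H(e)$ is obtained from $H_0$ by two updates (3), (4) with pairs $(s,q)$, where

$$
q=G(\lambda)s,\qquad \lambda=P\Psi(z)^{-\mathrm T}(Hs/2-Az)
$$

and $H$ is the current matrix. The first update has $z=e$ and $s=2e-\xi_0(e)\neq0$. The second has $z=s=\xi_0(e)$. The matrix $\bar H(e)$ is positive definite, continuous in $e$, and independent of the third derivatives. With $\bar M=\Pi\bar H(e)\Pi$, set

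$$
R=\bar M-\frac{\bar M\xi(\bar M\xi)^{\mathrm T}}{\langle\bar M\xi,\xi\rangle},\qquad v=b_0+2R\zeta,\qquad w=v-\frac{\gamma\bar M\xi}{\langle\bar M\xi,\xi\rangle}. \tag{10}
$$

Then $\langle v,\xi\rangle=\gamma$ and $\langle w,\xi\rangle=0$. In conditions imposed on a direction $e$, these objects are evaluated at $\xi=\xi_0(e)$.

**Theorem 1** *Let $l=n$, let $H_0$ be symmetric positive definite, and let $E$ be a compact set of regular directions. Run (2)–(4) from $x^0=\tau e$, where $e\in E$ and $\tau>0$ is sufficiently small, uniformly in $e$. Then the method is well defined, and $2^kx^k/\tau$ converges to some $\xi=\xi_0(e)+O(\tau)$ in $N$. With $\ell$ taken at this $\xi$, the following holds.*

*(a) Suppose that $\gamma>0$ on $E$, or that the third derivatives of $f$ and $F$ vanish at $0$. Then no step $k\ge2$ is damped, and $\lambda^k=\ell(0)+O(k2^{-k})$.*

*(b) Suppose that $\gamma<0$ on $E$ and $d=1$. Then all but finitely many steps are damped, and $\lambda^k\to\ell(0)$.*

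*(c) Suppose that $\gamma<0$ and $\langle w,\zeta\rangle\ne0$ on $E$, which requires $d\geq2$. Then all but finitely many steps are damped, and $\lambda^k\to\ell(\bar g)$, where*

$$
\bar g=\frac{c_*|\gamma|}{\langle w,\zeta\rangle}\,w+o(1)\ \text{ as }\tau\to0,\qquad c_*=\frac{30\sqrt{10}-87}{53}\approx0.148, \tag{11}
$$

*uniformly on $E$. Moreover, $\hat G(\ell(\bar g))$ is indefinite, (5) fails, and $\|M_k\|$ has exact order $2^k$ as $k\to\infty$.*

*In all three cases the $\lambda^k$ are bounded uniformly in $k$, $e$ and $\tau$, and $\sup_k\operatorname{dist}(\lambda^k,\Lambda)\to0$ as $\tau\to0$, uniformly on $E$.*

The *density* of a set at $0$ is the limit of the fraction of volume that it occupies in the ball of radius $\tau$ about $0$, as $\tau\to0$.

**Theorem 2** *Let $l=n$. Fix a symmetric positive definite $H_0$ and the derivatives of $f$ and $F$ at $0$ up to order two. Suppose that (A) holds and that a noncritical multiplier exists. Then the following is true for Lebesgue almost all $(f'''(0),F'''(0))$.*

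*If $d=1$, the starting points for which $x^k\to0$ and $\lambda^k$ converges to a critical multiplier have density one at $0$.*

*If $d\ge2$, these starting points have density $1/2$. The starting points for which $x^k\to0$, $\|x^{k+1}\|/\|x^k\|\to1/2$, and $\lambda^k$ converges to a noncritical multiplier also have density $1/2$.*

In the rest of this section, $t_k=2^{-k}\tau$ and $\tau$ is small. The symbols $O(\cdot)$, $o(1)$ and $\asymp$ (equality of orders) are uniform in $e\in E$ and in the iteration index, and $o(1)$ refers to $\tau\to0$. The objects in (8)–(10) are taken at the actual limit $\xi$, which changes them by $O(\tau)$.

### 4.2 Expansions of the iterates

The primal behavior is classical; see Griewank [3]. We include a proof because we need the second term of the expansion.

**Lemma 1** *The method is well defined, $H_2=\bar H(e)+o(1)$, and $z^k=x^k/t_k$ converges to some $\xi=\xi_0(e)+O(\tau)$ in $N$. For $k\ge2$,*

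$$
z^k=\xi-\tfrac43t_k\zeta+O(t_k^2),\qquad s^k=\xi-2t_k\zeta+O(t_k^2). \tag{12}
$$

*Proof* For bounded $z$ we have $F'(tz)=(I-P+tP)\Psi_t(z)$, where $\Psi_t(z)=\Psi(z)+O(t)$. The linearized constraints say that

$$
F'(x)(2x^+-x)=F'(x)x-2F(x)=-B_1x+\tfrac16B_3[x,x,x]+O(\|x\|^4).
$$

Hence

$$
\Psi_t(z)(z^+-z)=-B_1z+\tfrac t6PB_3[z,z,z]+O(t^2). \tag{13}
$$

In particular, $z^1=\xi_0(e)+O(\tau)$. In a small fixed neighborhood of $\xi_0(E)$, the matrix $\Psi_t$ is uniformly invertible. There, (13) and its projection by $I-P$ give

$$
z^+-z=O(\|B_1z\|+t),\qquad B_1z^+=O(t\|B_1z\|+t^2).
$$

By induction, the $z^k$ with $k\ge1$ stay in this neighborhood and satisfy $z^{k+1}-z^k=O(t_k)$. Moreover, $B_1z^k=O(t_k^2)$ for $k\ge2$. So $z^k=\xi+O(t_k)$ with $\xi\in N$, and for $k\geq 2$ equation (13) becomes

$$
z^{k+1}-z^k=\tfrac23t_k\zeta+O(t_k^2).
$$

Summing and using $s^k=2z^k-z^{k+1}$ gives (12).

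By (6),

$$
\lambda^{k+1}=(P+t_k(I-P))\,\Psi_{t_k}(z^k)^{-\mathrm T}\big(H_ks^k/2-f'(x^k)/t_k\big). \tag{14}
$$

Let $\tau\to0$ here for $k=0,1$. Continuity of the update yields $H_2=\bar H(e)+o(1)$. □

Put

$$
a_k=\langle H_ks^k,s^k\rangle/t_k,\qquad \nu_k=t_k(1+\|H_ks^k\|),\qquad \omega_k=1-\theta_k/2 .
$$

**Lemma 2** *For $k\ge2$,*

$$
\lambda^{k+1}=\ell(g^k)+O(\nu_k), \tag{15}
$$

$$
q^k=O(1+\|g^k\|+\nu_k),\qquad \Pi q^k=\tfrac12g^k+\tfrac12t_k\big(b_0+O(\|g^k\|+\nu_k)\big), \tag{16}
$$

$$
2r_ka_k=a_k+\gamma+\tfrac13\langle g^k,\zeta\rangle+O(\nu_k). \tag{17}
$$

*Proof* Write $\lambda=\lambda^{k+1}$. By (14), both $(I-P)\lambda$ and $t\lambda$ are $O(\nu)$. Taylor's formula, (6) and (12) give

$$
\tfrac12Hs=t^{-1}B_1^{\mathrm T}\lambda+G(\lambda)z+\tfrac t2T(\lambda)[\xi,\xi]+O(t\nu),
$$

$$
q=G(\lambda)s+\tfrac{3t}4T(\lambda)[\xi,\xi]+O(t\nu).
$$

Applying $\Pi$ to the first equation yields $g/2=\hat G(P\lambda)\xi+O(\nu)$. This proves (15), and hence the bound on $q$. Subtracting the two equations gives

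$$
q=\tfrac12Hs-t^{-1}B_1^{\mathrm T}\lambda+\tfrac t2b(\lambda)+O(t\nu).
$$

Applying $\Pi$ completes the proof of (16). Taking instead the inner product with $2s/t$, and using $B_1s=O(t^2)$, gives

$$
2ra=a+\langle b(\ell(g)),\xi\rangle+O(\nu).
$$

Finally, by (8),

$$
\langle b(\ell(g)),\xi\rangle=\gamma+2\langle\ell(g)-\ell(0),B_2[\xi,\zeta]\rangle-\tfrac23\langle g,\zeta\rangle=\gamma+\tfrac13\langle g,\zeta\rangle .\qquad\square
$$

By (12), $s^{k+1}=s^k+t_k\zeta^k$ with $\zeta^k=\zeta+O(t_k)$. The update and its secant equation $H^+s=\tilde q$ give the exact identities

$$
H^+=H-\frac{Hs(Hs)^{\mathrm T}}{ta}+\frac{\tilde q\tilde q^{\mathrm T}}{\tilde r\,ta},\qquad \Pi\tilde q=\omega g+\theta(\Pi q-g/2), \tag{18}
$$

$$
H^+s^+=\tilde q+tH^+\zeta^k,\qquad a^+=2\tilde ra+4\langle\tilde q,\zeta^k\rangle+2t\langle H^+\zeta^k,\zeta^k\rangle. \tag{19}
$$

At a damped step, (3) and (17) give

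$$
\theta=\frac{8a}{5\big(a-\gamma-\frac13\langle g,\zeta\rangle+O(\nu)\big)}. \tag{20}
$$

### 4.3 The undamped steps

Without damping, the curvature $\langle H_ks^k,s^k\rangle$ is roughly halved at each step, and so is $t_k$. The cubic term therefore accumulates in their ratio $a_k$.

**Lemma 3** *Let $K$ be the first index $k\ge2$ of a damped step, with $K=\infty$ if there is none. For all integers $k$ with $2\le k\le K$,*

$$
M_k=O(1),\qquad H_ks^k=O(1),\qquad H_k=O(k2^k), \tag{21}
$$

$$
a_k=a_2+k\gamma+O(1),\qquad g^k/t_k=g^2/t_2+k(v+o(1))+O(1). \tag{22}
$$

*If $\gamma\ge0$, then $K=\infty$. If $\gamma<0$ on $E$, then $K=a_2/|\gamma|+O(1)\asymp1/\tau$ and*

$$
\tfrac23|\gamma|-o(1)\le a_K\le\tfrac53|\gamma|+o(1),\qquad g^K=2^{2-K}\frac{\langle\bar M\xi,\xi\rangle}{|\gamma|}(w+o(1)). \tag{23}
$$

*Proof* By Lemma 1 there are constants $C_1,c_1>0$ with $\|g^2\|\le C_1/4$ and $\tau a_2\ge4c_1$. We show by induction that, for $2\le j\le K$,

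$$
\|g^j\|\le C_1(2/3)^j,\qquad \nu_j\le(2/3)^j,\qquad a_j\ge c_1/(\tau j). \tag{24}
$$

This holds for $j=2$. Suppose it holds for all $j\le k$, where $k<K$. For these $j$, Lemma 2 gives $q^j=O(1)$ and $\Pi q^j=O((2/3)^j)$. Since $t_ja_j\ge c_12^{-j}/j$, identity (18) yields

$$
M_{j+1}-M_j=O(j(8/9)^j),\qquad H_{j+1}=O(j2^j). \tag{25}
$$

Thus $M_{j+1}=O(1)$. By (7),

$$
t_jH_{j+1}\zeta^j=O(\tau),\qquad \Pi H_{j+1}\zeta^j=M_{j+1}\zeta+O(\tau),\qquad \langle H_{j+1}\zeta^j,\zeta^j\rangle=O(1).
$$

Now (16), (17) and (19) give $H_{j+1}s^{j+1}=O(1)$ and

$$
a_{j+1}=a_j+\gamma+O((2/3)^j),\qquad \frac{g^{j+1}}{t_{j+1}}=\frac{g^j}{t_j}+b_0+2M_{j+1}\zeta+O(\tau+(2/3)^j). \tag{26}
$$

Hence $\nu_{k+1}=O(t_{k+1})$ and $\|g^{k+1}\|\le C_12^{-k-1}+O(\tau k2^{-k})$. For small $\tau$, this gives the first two bounds in (24) at $k+1$.

If $\gamma\ge0$ or $(k+1)|\gamma|\le2c_1/\tau$, then (26) gives $a_{k+1}\ge c_1/\tau$. Otherwise, $r_k\ge1/5$ and (17) give $\frac35a_k\ge|\gamma|-O((2/3)^k)$. Therefore

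$$
a_{k+1}\ge\tfrac23|\gamma|-O((2/3)^k)\ge\frac{c_1}{\tau(k+1)}. \tag{27}
$$

This completes the induction. It also proves (21) and the first relation in (22).

For each fixed $j$, we have

$$
g^j=2^{2-j}\bar M\xi+o(1),\qquad t_ja_j=2^{2-j}\langle\bar M\xi,\xi\rangle+o(1),\qquad r_j=\tfrac12+o(1).
$$

So $M_{j+1}-M_j=2^{1-j}(R-\bar M)+o(1)$. The summable bound in (25) then gives $M_j=R+o(1)+O(j(8/9)^j)$, uniformly in $j$. Substituting this into (26) and summing proves the second relation in (22).

If $K$ is finite, then $r_K<1/5$, (17) and (24) imply $\frac35a_K+\gamma\le O(\tau a_K)$. This is impossible when $\gamma\ge0$.

When $\gamma<0$ on $E$, positivity of $a_k$ and (22) force $K$ to be finite. The last inequality then gives the upper bound on $a_K$, and (22) gives the formula for $K$. The lower bound on $a_K$ follows as in (27). The formula for $g^K$ follows from (22) and (10). □

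### 4.4 The damped steps

In this subsection we are in case (b) or (c) of Theorem 1. Put $\rho=\sqrt{2/5}$ and $\eta=2^{-K}$. Then $t_K=\tau\eta$, and $\eta$ is smaller than any power of $\tau$.

We use a factorized form of the update; such forms go back at least to [1]. Choose a square matrix $Z_K$ with $Z_K^{\mathrm T}Z_K=t_KH_K$. Along consecutive damped steps define

$$
S=\frac{Zs}t,\qquad u=\frac S{\|S\|},\qquad Z^+=\frac1{\sqrt2}(I-uu^{\mathrm T})Z+\frac{u\tilde q^{\mathrm T}}{\rho\|S\|}.
$$

By (18), the relation $Z^{\mathrm T}Z=tH$ is preserved. Since $\langle\tilde q,s\rangle=ta/5$, we also have $S^+=\rho S+2Z^+\zeta^k$. With $X=Z\Pi$ and $U=X\zeta$,

$$
a=\|S\|^2,\quad Hs=Z^{\mathrm T}S,\quad g=X^{\mathrm T}S,\quad \langle g,\zeta\rangle=\langle S,U\rangle,\quad tM=X^{\mathrm T}X .
$$

Set $C_2=1$ in case (b), and $C_2=1+\max_E|\gamma|\|w\|/|\langle w,\zeta\rangle|$ in case (c). Call a step *controlled* if it is damped and

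$$
a\le2|\gamma|,\qquad \langle g,\zeta\rangle\le|\gamma|,\qquad \|g\|\le C_2,\qquad \nu\le\tau .
$$

Finally, let

$$
\chi=\omega/\rho\in\big[\sqrt{5/8},\sqrt{5/2}\,\big],\qquad W=\tfrac1{\sqrt2}(I-uu^{\mathrm T})+\chi uu^{\mathrm T}.
$$

Then $\|W\|=\chi$ and $WS=\chi S$.

**Lemma 4** *There is a constant $C_3\geq1$ such that, with $\delta=t(C_3+\|Z\|)$, every controlled step satisfies*

$$
X^+=WX+O(\delta),\qquad S^+=\rho S+2U^++O(\delta),\qquad \delta^+\le\min\{4/5,\,2\chi/3\}\,\delta. \tag{28}
$$

*Also, $\nu=O(\delta)$ whenever $a\le2|\gamma|$.*

*Proof* By (20), $\theta=O(a)$, so $\theta/\|S\|=O(1)$. By (16) and (18), $\Pi\tilde q=\omega X^{\mathrm T}S+O(\theta t)$. This gives the first relation.

Next, $\tilde q=(1-\theta)Z^{\mathrm T}S+O(\theta)$ and $0\le1-\theta\le\omega$. Hence $\|Z^+\|\le\chi\|Z\|+C$ for some constant $C\geq1$. The second relation follows, because $\zeta^k=\zeta+O(t)$.

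With $C_3=50C$ we get $\delta^+\le\max\{0.51,\chi/2\}\delta$, which implies the third relation. The last assertion follows from $Hs=Z^{\mathrm T}S$. □

After damping begins, $a_k$ decreases geometrically while $g^k$ keeps its direction and its order of magnitude. As a result, $X$ comes close to having rank one.

**Lemma 5** *In case (c), let $J$ be the largest integer with $(5/2)^J\eta\le\tau$. Steps $K,\dots,K+J$ are damped, and $g^k$ and $\nu_k$ are $o(1)$ along them. At $k=K+J$, the quantities $\sigma_0=a/\langle g,\zeta\rangle$ and $\hat w=g/\langle g,\zeta\rangle$ satisfy*

$$
|\sigma_0|\asymp1/\tau,\qquad \hat w=w/\langle w,\zeta\rangle+o(1),\qquad \|U\|^2\asymp\tau\eta,
$$

$$
S-\sigma_0U=O(\sqrt\tau\,|\sigma_0|\|U\|),\quad X-U\hat w^{\mathrm T}=O(\sqrt\tau\|U\|),\quad \delta=O(\tau^2\|U\|). \tag{29}
$$

*Proof* We have $\|g^K\|\asymp\eta$ and $J\asymp1/\tau$. Put $\epsilon_i=\tau2^{-i}+\eta(5/2)^i$, so that $\sum_{i\le J}\epsilon_i=O(\tau)$.

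Let $C_4$ exceed by one both the bound on $\|H_Ks^K\|$ from (21) and the bound on $\|q\|$ that (16) gives when $\|g\|+\nu\le1$. We show by induction on $i\le J$ that step $k=K+i$ is damped and

$$
a_k\ge\tfrac12|\gamma|(2/5)^i,\qquad \|g^k\|\le2\|g^K\|,\qquad \|H_ks^k\|\le C_4 .
$$

This is true for $i=0$. Suppose it is true up to some $i<J$. Then $\tilde q=O(1)$ and $\Pi\tilde q=\omega g+O(t)=O(\eta)$. By (18) and (21),

$$
H^+=O\big(5^i/(\tau\eta)\big),\qquad M^+=O(1+5^i\eta/\tau).
$$

Since $t=\tau\eta2^{-i}$, it follows that

$$
t(1+\|M^+\|)=O(\eta\epsilon_i),\qquad t^2\|H^+\|(1+\|M^+\|)=O(\epsilon_i^2).
$$

Now (7) and (19) yield

$$
\|H^+s^+\|\le\max\{\|Hs\|,\|q\|\}+O(\epsilon_i),
$$

$$
g^+=\Pi\tilde q+O(\eta\epsilon_i)=\omega g+O(\eta\epsilon_i),\qquad a^+=\tfrac25a+O(\eta)=\tfrac25a(1+O(\epsilon_i)).
$$

Summing the errors proves the three bounds at $i+1$. It also gives $a^+\le\frac23|\gamma|+o(1)$, so the next step is damped by (17). This completes the induction.

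By (20), $\theta_{K+i}=O((2/5)^i)$. As $\omega\ge1/2$, the product $\beta$ of the factors $\omega$ is bounded away from zero. At $k=K+J$ we therefore have

$$
g=\beta(g^K+O(\tau\eta)),\qquad a\asymp\eta/\tau,\qquad \|g\|^2/a\asymp\tau\eta=2^Jt .
$$

By (18), the increment of $M-gg^{\mathrm T}/(ta)$ at step $K+i$ equals

$$
\frac{5\,\Pi\tilde q(\Pi\tilde q)^{\mathrm T}}{ta}-\frac{g^+(g^+)^{\mathrm T}}{t^+a^+}=O\!\left(\frac{\tau\eta^2}{ta}\right)=O(5^i\eta).
$$

So at $K+J$ this matrix is $O(1+5^J\eta)=O(2^J\tau)$.

Write $X=ug^{\mathrm T}/\sqrt a+X^\perp$, where $X^\perp=(I-uu^{\mathrm T})X$. Since $(X^\perp)^{\mathrm T}X^\perp=tM-gg^{\mathrm T}/a$, we obtain $X^\perp=O(\sqrt\tau\|g\|/\sqrt a)$. By (23) and the assumption $\langle w,\zeta\rangle\ne0$, we have $|\langle g,\zeta\rangle|\asymp\|g\|$. Hence $\|U\|\asymp\|g\|/\sqrt a$. The assertions now follow from

$$
S-\sigma_0U=-\sigma_0X^\perp\zeta,\qquad X-U\hat w^{\mathrm T}=X^\perp(I-\zeta\hat w^{\mathrm T}),
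$$

and from $t^2\|H\|\le1$, which gives $\delta=O(\sqrt t)=O(2^{-J/2}\|U\|)$. □

In case (c), we now number the steps by $j=k-K-J\ge0$. Define

$$
\sigma_{j+1}=2+\frac{\rho}{\chi_j}\sigma_j=2+\frac{2\sigma_j}{5\omega_j},\qquad \pi_j=\|U_0\|\prod_{i<j}\chi_i,\qquad \kappa_j=|\sigma_0|\prod_{i<j}\frac\rho{\chi_i}.
$$

Note that $\rho/\chi_j\in[2/5,4/5]$. The next lemma shows that $S_j$ aligns with $U_j$, whatever the sign of $\sigma_0$.

**Lemma 6** *Suppose steps $0,\dots,j-1$ are controlled. Then $\|U_j\|\asymp\pi_j$ and*

$$
\begin{gathered}
\delta_j=O(\tau^2(2/3)^j\pi_j),\qquad X_j-U_j\hat w^{\mathrm T}=O(\sqrt\tau\,\pi_j),\\
S_j-\sigma_jU_j=O\big(\sqrt\tau\,(\kappa_j+(4/5)^j)\pi_j\big).
\end{gathered} \tag{30}
$$

*If step $j$ is also controlled and $\kappa_j\notin(1,20)$, then*

$$
U_{j+1}/\pi_{j+1}-U_j/\pi_j=O\big(\sqrt\tau\,(\min\{\kappa_j,1\}+(4/5)^j)\big). \tag{31}
$$

*Proof* The bound on $\delta_j$ follows from (28) and (29). At each step, both $U$ and $X-U\hat w^{\mathrm T}$ are multiplied by $W$, up to an error $O(\delta)$. Since $\|W\|=\chi$, this gives the second bound in (30), and also $U_j=O(\pi_j)$.

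Write $\sigma_j=\pm\kappa_j+\sigma_j'$, with the sign of $\sigma_0$. Then $\sigma_0'=0$, and $2\le\sigma_j'\le10$ for $j\ge1$. In particular, $\sigma_j=O(1/\tau)$. For $V=S-\sigma U$, relations (28) and $WS=\chi S$ give

$$
V^+=\frac\rho\chi WV+O((1+|\sigma|)\delta),
\qquad\text{so}\qquad
\frac{\|V^+\|}{\pi^+}\le\frac\rho\chi\frac{\|V\|}{\pi}+O(\tau(2/3)^j).
$$

Together with (29), this proves the third bound in (30).

If $\kappa_j\notin(1,20)$, then $|\sigma_j|\ge\frac12\max\{\kappa_j,1\}$. The identity $WU=\chi U+(\chi I-W)V/\sigma$ then gives (31).

The right-hand sides of (31) sum to $O(\sqrt\tau|\ln\tau|)=o(1)$. At most 14 indices have $\kappa_j\in(1,20)$. At those indices, the smallest singular value of $W/\chi$ is still at least $1/\sqrt5$, so

$$
\|U^+\|/\pi^+\ge\|U\|/(\sqrt5\,\pi)-O(\tau^2).
$$

Hence $\|U_j\|/\pi_j\ge5^{-7}-o(1)$. □

### 4.5 A planar recursion

Once $S_j$ and $U_j$ are aligned, the pair $(a_j/|\gamma|,\sigma_j)$ follows a recursion that contains no problem data. Define

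$$
\bar\omega(\alpha,\sigma)=1-\frac{4\alpha}{5(1+\alpha-\alpha/(3\sigma))},
$$

$$
\Omega=\big\{(\alpha,\sigma)\ \big|\ 0\le\alpha\le1.48,\ \ \tfrac58\max\{5+\alpha,\,5\alpha\}\le\sigma\le10\big\}.
$$

On $\Omega$ we have

$$
\frac\alpha\sigma\le0.32,\qquad \frac{3\alpha}5+\frac{\alpha}{3\sigma}<0.995, \tag{32}
$$

and consequently $\bar\omega>1/2$. Given errors $\varepsilon_j\geq0$, consider the recursion

$$
\begin{gathered}
\omega_j=\bar\omega(\alpha_j,\sigma_j)+O(\varepsilon_j),\qquad m_j=5\omega_j/\sigma_j,\\
\sigma_{j+1}=2+2/m_j,\qquad \alpha_{j+1}=\tfrac25\alpha_j(1+m_j)^2(1+O(\varepsilon_j)).
\end{gathered} \tag{33}
$$

**Lemma 7** *(i) Without errors, (33) maps $\Omega$ into its interior relative to the half-plane $\alpha\ge0$.*

*(ii) Let a sequence in $\Omega$ with all $\alpha_j>0$ satisfy (33), where $\sum\varepsilon_j<\infty$. Then it converges to*

$$
\alpha_*=\frac6{3+7\rho},\qquad \sigma_*=\frac2{1-\rho},
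$$

*and $\alpha_*/\sigma_*=c_*$.*

*Proof* (i) Since $\bar\omega>1/2$, we have $\sigma^+<10$. Also,

$$
m\le\frac{5+\alpha}{(1+\alpha)\sigma}\le\frac{1.6}{1+\alpha}.
$$

Thus $\sigma^+\ge\frac{13}4+\frac54\alpha$. So the inequality $\sigma^+>\frac58(5+\alpha^+)$ holds if $\alpha((1+m)^2-5)<1/2$. This is clear for $m\le1.2$. For $m>1.2$, we use $\alpha\le(1.6-m)/m$ to get

$$
\alpha((1+m)^2-5)\le(1.6-m)(m-1.2)\frac{m+3.2}{m}\le0.04\cdot4<\tfrac12 .
$$

The inequality $\sigma^+>\frac{25}8\alpha^+$ is equivalent to $\alpha m(1+m)<1.6$. It holds because

$$
\alpha m(1+m)\le1.6\,\frac{\alpha(\alpha+2.6)}{(1+\alpha)^2}\quad\text{and}\quad 0.6\alpha<1 .
$$

Finally, $\sqrt\alpha/(1+\alpha)\le1/2$ gives

$$
\sqrt\alpha\,(1+m)\le\sqrt\alpha+\frac{5+\alpha}{2\sigma}\le\sqrt\alpha+\min\{0.8,\ 0.16+0.8/\alpha\}.
$$

For $\alpha\le1.25$ the right-hand side is below $1.92$. On $[1.25,1.48]$ it is a convex function of $\sqrt\alpha$, and it is below $1.92$ at both endpoints. Hence $\alpha^+<0.4\cdot1.92^2<1.48$.

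(ii) We use an energy function of the kind familiar from momentum methods. Put $h_j=\ln m_j$, $\beta_j=-\ln\alpha_j$, and

$$
Q(h)=\ln\big(\rho(1+\exp h)\big),\qquad \psi(c)=\ln\frac{c+1/5}{\rho(c+1)},\qquad \Phi(\beta)=\psi\Big(\exp\beta-\frac1{3\sigma_*}\Big),
$$

where $\beta\ge-\ln1.48$. The argument of $\psi$ in $\Phi$ exceeds $3/5$. By (32), so does $c=1/\alpha-1/(3\sigma)$, and $\ln(\bar\omega/\rho)=\psi(c)$. For $c\geq3/5$,

$$
0<\psi'(c)=\frac{4}{5(c+1/5)(c+1)}\le\frac58 .
$$

Since $1/(3\sigma_*)<1/5$, this formula also gives $0<\Phi'\le1/2$. Clearly $0<Q'\le1$. The functions $Q$ and $\Phi$ vanish at $h_*=\ln(1/\rho-1)$ and $\beta_*=-\ln\alpha_*$, respectively.

Write $Q_j=Q(h_j)$. The sequences $Q_j$ and $\Phi(\beta_j)$ are bounded. We have

$$
\frac1{\sigma_{j+1}}-\frac1{\sigma_*}=\frac\rho2\big(1-\exp(-Q_j)\big).
$$

This is $Q_j$ times a number in $[0,1/2]$, because $Q_j>\ln\rho$. So, by the mean value theorem, (33) becomes

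$$
\begin{aligned}
\beta_{j+1}&=\beta_j-2Q_j+O(\varepsilon_j),\\
h_{j+1}&=h_j+\Phi(\beta_{j+1})-(1+\vartheta_j)Q_j+O(\varepsilon_{j+1}),
\end{aligned} \tag{34}
$$

with $0\le\vartheta_j\le5/48<1/9$. Define

$$
\mathcal V_j=2\int_{h_*}^{h_j}Q+\int_{\beta_*}^{\beta_{j+1}}\Phi\ \ge0 .
$$

The bounds on $Q'$ and $\Phi'$ imply

$$
2\int_{h_j}^{h_{j+1}}Q\le2Q_{j+1}(h_{j+1}-h_j)-(Q_{j+1}-Q_j)^2,
$$

$$
\int_{\beta_{j+1}}^{\beta_{j+2}}\Phi\le-2Q_{j+1}\Phi(\beta_{j+1})+Q_{j+1}^2+O(\varepsilon_{j+1}).
$$

Adding these inequalities and using (34), we obtain

$$
\mathcal V_{j+1}-\mathcal V_j\le-Q_j^2-2\vartheta_jQ_jQ_{j+1}+O(\varepsilon_{j+1})\le-\tfrac89Q_j^2+\tfrac19Q_{j+1}^2+O(\varepsilon_{j+1}).
$$

Thus $\sum Q_j^2<\infty$, so $h_j\to h_*$ and $\sigma_j\to\sigma_*$. Then (34) gives $\Phi(\beta_j)\to0$, so $\alpha_j\to\alpha_*$. Finally, $\alpha_*/\sigma_*=3(1-\rho)/(3+7\rho)=c_*$. □

### 4.6 Proofs of the theorems

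*Proof of Theorem 1* The primal assertion is Lemma 1.

(a) Lemma 3 gives $K=\infty$, $g^k=O(k2^{-k})$ and $\nu_k=O(t_k)$. It remains to apply (15).

(b) Here $N$ is spanned by $\xi$, and $Z\xi=tS+O(t\|Z\|)$. So $X$, $U$ and $g$ are all $O(\delta)$ as long as $a\le2|\gamma|$. By Lemma 3, step $K$ is controlled and $\delta_K=O(\tau\eta)$. At a controlled step, (28) gives

$$
\sqrt{a^+}\le\rho\sqrt a+O(\delta),\qquad \delta^+\le\tfrac45\delta .
$$

In particular, $a^+\le\frac45|\gamma|+o(1)$. By (17) the next step is damped, and hence it is controlled. So all steps $k\ge K$ are controlled, and $g^k,\nu_k\to0$. Again (15) applies.

(c) Use the numbering of Lemma 6, and let $j_1=\lceil10|\ln\tau|\rceil$. For $j\le j_1$, the number $\pi_j=O(\sqrt{\tau\eta}\,(5/2)^{j/2})$ is smaller than any power of $\tau$. By induction, (30) shows that $a_j$, $g^j$ and $\nu_j$ are $o(\tau)$. Then (17) shows that these steps are controlled, and (20) gives $\omega_j=1-o(1)$. Consequently,

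$$
\kappa_{j_1}=O(\tau),\qquad \sigma_{j_1}=10/3+o(1).
$$

With $\alpha_j=a_j/|\gamma|$, it follows that $(\alpha_{j_1},\sigma_{j_1})\in\Omega$.

For $j\ge j_1$ put $\varepsilon_j=\sqrt\tau\,(4/5)^{j-j_1}$. Suppose that all steps before $j$ are controlled and that $(\alpha_j,\sigma_j)\in\Omega$. Lemma 6 gives $S_j=\sigma_jU_j+O(\varepsilon_j\|U_j\|)$, and

$$
\langle g^j,\zeta\rangle=\frac{a_j}{\sigma_j}(1+O(\varepsilon_j)),\qquad g^j=\langle g^j,\zeta\rangle\hat w+O(\sqrt\tau). \tag{35}
$$

Lemma 4 gives $\nu_j=O((4/5)^j\delta_0)$, which is at most $\tau$ and is $O(\varepsilon_j)$. By (17) and (32), step $j$ is damped. By (32) and (35), it is controlled.

Now (20) gives $\omega_j=\bar\omega(\alpha_j,\sigma_j)+O(\varepsilon_j)$. By (30) and (31),

$$
\frac{\alpha_{j+1}}{\alpha_j}=\frac{\sigma_{j+1}^2\chi_j^2}{\sigma_j^2}(1+O(\varepsilon_j))=\frac25\Big(1+\frac{5\omega_j}{\sigma_j}\Big)^2(1+O(\varepsilon_j)).
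$$

Thus (33) holds. Since $\Omega$ is compact and $\varepsilon_j\le\sqrt\tau$, Lemma 7(i) shows that $(\alpha_{j+1},\sigma_{j+1})\in\Omega$. By induction, all steps are controlled. Lemma 7(ii) and (35) then give

$$
\langle g^j,\zeta\rangle\to c_*|\gamma| .
$$

We next show that the vector $g^j$ itself converges. By (31), $U_j/\pi_j$ has increments $O(\varepsilon_j)$, and its limit is nonzero. Hence $u_{j+1}-u_j=O(\varepsilon_j)$. The matrices $X_j/\pi_j$ are bounded, and

$$
X_{j+1}^{\mathrm T}u_j=\chi_jX_j^{\mathrm T}u_j+O(\delta_j).
$$

Therefore $X_j^{\mathrm T}u_j/\pi_j$ has summable increments. The norms $\|S_j\|$ and $\|U_j\|$ have positive limits, and hence so does $\pi_j$. It follows that $g^j=\|S_j\|X_j^{\mathrm T}u_j$ converges to some $\bar g$.

Formula (11) follows from (35), and (15) gives $\lambda^k\to\ell(\bar g)$. Moreover, $t\|M\|=\|X\|^2\asymp\pi_j^2$, which gives the order of $\|M_k\|$. Since $PB_2[\xi,\xi]\neq0$ and $\hat G(\ell(\bar g))\xi=\bar g/2\ne0$, alternative (ii) of Proposition 1 holds.

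In all three cases, we have shown that $g^k=O(1)$ and $\nu_k=o(1)$ for all $k\ge2$. The last assertion of the theorem follows from (15), and from (14) for the first two steps. □

*Proof of Theorem 2* The normalization in Sect. 2.2 acts on the third derivatives by an invertible linear map, so it preserves null sets.

Let $d\ge2$. For $\xi=\xi_0(e)$, consider the hyperplane

$$
\ell(N\cap\xi^\perp)=\{\lambda\in\Lambda\mid\langle G(\lambda)\xi,\xi\rangle=0\}
$$

in $\Lambda$, whose normal is $PB_2[\xi,\xi]$. We claim that it contains a noncritical multiplier for almost all $e$.

The polynomial $\det\hat G$ is not identically zero on $\Lambda$. So it vanishes identically on at most finitely many hyperplanes. The map $\xi\mapsto PB_2[\xi,\xi]$ from $N$ to $\Lambda$ is a local diffeomorphism wherever $\Psi(\xi)$ is nonsingular. As $d\ge2$, only a null set of such $\xi$ is mapped into the normal lines of those hyperplanes. The rational map $\xi_0$ fixes an open subset of $N$, so it is a submersion outside a null set. The claim follows.

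Fix such an $e$. The vector $\zeta$ depends linearly and surjectively on $B_3$, and it does not depend on $f'''(0)$. So for almost all $B_3$ it is not parallel to $\xi$. Fix such a $B_3$. Then

$$
v=\tfrac12\Pi f'''(0)[\xi,\xi]+\text{const}
$$

is an affine function of $f'''(0)$ that maps onto $N$. Moreover, $v\mapsto(\gamma,w)$ is a linear isomorphism of $N$ onto $\mathbf R\times(N\cap\xi^\perp)$.

Each of the expressions

$$
\gamma,\qquad \langle w,\zeta\rangle,\qquad \det\hat G\Big(\ell\Big(-\frac{c_*\gamma\,w}{\langle w,\zeta\rangle}\Big)\Big) \tag{36}
$$

is a rational function of $(\gamma,w)$ that is not identically zero. For the last one, take $\gamma=-\langle w,\zeta\rangle/c_*$ and use the claim. By Fubini's theorem, for almost all third derivatives, all three expressions are nonzero for almost all $e$.

Fix such third derivatives. Let $E_+$ be the set of regular directions with $\gamma>0$. Let $E_-$ be the set of regular directions where $\gamma<0$ and the other two expressions in (36) are nonzero. Both sets are open. Since $\gamma$ is odd, each has half the measure of the sphere.

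On any compact subset of $E_+$, Theorem 1(a) gives a critical limit for all small $\tau$. On any compact subset of $E_-$, Theorem 1(c) and continuity of the determinant give a noncritical limit for all small $\tau$. So each of the two sets of starting points has lower density at least $1/2$. They are disjoint, so both densities equal $1/2$.

For $d=1$, the same argument shows that $\gamma\ne0$ almost everywhere. Parts (a) and (b) of Theorem 1 then give density one. □

*Remark 1* These results are compatible with the experiments in [8]. SNOPT safeguards its update differently and is not covered here. For quadratic data, Theorem 1(a) gives attraction. Even in case (c), the multipliers come within $O(2^{-K})$ of $\ell(0)$ before they leave it, where $K\asymp1/\|x^0\|$. A run started close to $\bar x$ may therefore meet its stopping tolerance first. Our statements concern the infinite sequence in exact arithmetic.

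## 5 Extensions to inequality constraints and linesearch

Replace the constraints in (1) by $F(x)\le0$, keeping $l=n$ and $F(\bar x)=0$. Suppose that a trajectory described by Theorem 1 has $\lambda^k>0$ for all $k\geq1$, in terms of the original, untranslated multipliers.

Then (2) is also the Karush–Kuhn–Tucker system of the inequality-constrained subproblem. That subproblem is strictly convex and $F'(x^k)$ is nonsingular, so its primal-dual solution is unique. The two methods therefore generate the same trajectory. If $\bar\lambda>0$, the only index set allowed in [8, Definition 2] is the full one. Criticality of $\bar\lambda$ then means the same for both problems.

Next consider the Armijo test for $\varphi_c=f+c\|F\|_1$,

$$
\varphi_c(x^k+p^k)\le\varphi_c(x^k)+\varepsilon\big(\langle f'(x^k),p^k\rangle-c\|F(x^k)\|_1\big),\qquad 0<\varepsilon\le1/2 .
$$

Suppose $B_1=0$. Then $z^k=\xi+O(\tau)$ for all $k\ge0$. The terms of the test that involve $f$ contribute $O(t_k^2)$, whereas

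$$
\|F(x^k)\|_1\asymp t_k^2,\qquad \|F(x^{k+1})\|_1=(1/4+O(\tau))\|F(x^k)\|_1 .
$$

So there is $\bar c$, depending on $E$, such that for small $\tau$ every unit step is accepted whenever $c\ge\bar c$. For $B_1=0$, Theorem 1 thus also describes the linesearch method with penalty parameters at least $\bar c$.

## 6 Examples

*Example 1* Identify $\mathbf R^2$ with $\mathbf C$, denote conjugation by $*$, and consider

$$
\text{minimize } f(x)=\tfrac12|x|^2\quad\text{subject to } F(x)=\tfrac12x^2+\tfrac16x^3=0 .
$$

The solution is $\bar x=0$. Here $\Lambda=\mathbf C$, and $G(\lambda)z=z+\lambda z^*$ has eigenvalues $1\pm|\lambda|$. So SOSC holds for $|\lambda|<1$, and the critical multipliers form the unit circle.

Take $H_0=I$ and $e=\cos\phi+i\sin\phi$. Every direction is regular, and $\xi_0(e)=e$. From (8),

$$
\ell(g)=\tfrac12eg-e^2,\qquad \zeta=\tfrac14e^2,\qquad T(\ell(0))[e,e]=-1,\qquad \gamma=-\tfrac12\cos\phi .
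$$

Furthermore, $\bar M=I-\frac34ee^{\mathrm T}$. The matrix $R$ is the orthogonal projector onto the line spanned by $ie$, and $G(\ell(0))=2R$. Hence

$$
\langle\zeta,ie\rangle=\tfrac14\sin\phi,\qquad w=\tfrac13(\sin\phi)\,ie .
$$

For $x^0=\tau e$ and $\tau\to0$, Theorem 1 gives

$$
\lim_{k\to\infty}\lambda^k=
\begin{cases}
-e^2+o(1), & \cos\phi<0,\\[2pt]
-e^2(1-ic_*\cot\phi)+o(1), & \cos\phi>0,\ \sin\phi\ne0 .
\end{cases}
$$

In the first case the limit lies exactly on the unit circle. In the second, its modulus is $\sqrt{1+c_*^2\cot^2\phi}+o(1)>1$, so it is noncritical. In both cases the primal ratio tends to $1/2$.

*Example 2* Keep $f$ and $F$ from Example 1. Let $c^1,c^2,c^3\in\mathbf R^2$ be the vertices of an equilateral triangle centered at $0$, with circumradius $\varrho$. Consider the minimax problem in the variables $(x,x_3)\in\mathbf R^2\times\mathbf R$,

$$
\text{minimize } x_3\quad\text{subject to } f(x)+\langle c^i,F(x)\rangle-x_3\le0,\quad i=1,2,3 .
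$$

The origin is its unique solution. The Mangasarian–Fromovitz condition holds there. The multipliers $\mu$ form the unit simplex, and SOSC holds at its barycenter.

Written as equalities, the constraints are an invertible linear recombination of $f(x)-x_3=0$ and $F(x)=0$. The multipliers of the latter constraints are $\lambda_0=\sum\mu_i$ and $\lambda=\sum\mu_ic^i$. Such a recombination does not change the primal iterates or the matrices. We thus obtain a problem with $l=n=3$ and $d=2$ that does not depend on $\varrho$.

Take $H_0=I$ and a direction $(\cos\phi,\sin\phi,0)$ with $\cos\phi>0$ and $\sin\phi\ne0$. The quantities $\gamma$, $\zeta$ and $w$ are those of Example 1. So Theorem 1(c) gives a noncritical limit for all directions in a compact neighborhood $E$ of this one, and all small $\tau$. It also shows that $\lambda_0^k=1+o(1)$ and $\lambda^k=O(1)$, uniformly in $k$. For large $\varrho$, the multipliers

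$$
\mu_i^k=\frac{\lambda_0^k}3+\frac{2\langle\lambda^k,c^i\rangle}{3\varrho^2}
$$

are therefore positive and bounded away from zero.

By Sect. 5, the same trajectories are generated for the minimax problem. Thus, for large $\varrho$, the method with unit steps converges linearly with ratio $1/2$ from an open set of starting points accumulating at the solution. Its multipliers converge to a noncritical multiplier that satisfies strict complementarity.
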